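# How Much Non-monotonicity Does Multilevel Single Linkage Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-monotonic Multilevel Single Linkage (NM MLSL) links sampled points by steps of length at most $\alpha_k$ and tolerates ascents smaller than $\beta_k$. We determine how small $\beta_k$ may be if the expected number of local searches is to be finite for every $L$-Lipschitz function with finitely many minimum sets. We assume that the domain is a convex body of unit volume in dimension $d\ge2$, that both parameters are nonincreasing, that $\alpha_k$ decays at least like a power of $k$, and that searches started near a minimum set end in it. The answer is governed by $q=\liminf kV(\alpha_k,\beta_k/L)/\log\alpha_k^{-d}$. Here $V(a,\rho)$ is the value of an isoperimetric problem in a tube, and it is asymptotic to the volume of a cylinder of length $a$ and radius $\rho$ as $\rho/a\to0$. If $q<1$, some function with a single minimum set causes infinitely many searches almost surely. If $q>1$ and the boundary rule of MLSL is retained, the expected number is finite. Without that rule, it is finite once $q$ exceeds a constant depending on the domain. For functions with $M$-Lipschitz gradient, with the boundary rule and $\beta_k=o(\alpha_k^2)$, the same sharp threshold holds with $\sqrt{2\beta_k/M}$ in place of $\beta_k/L$.

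**Key words:** Multilevel single linkage, Non-monotonic sequences, Sharp thresholds, Random geometric graphs.

## 1. Multilevel single linkage and its non-monotonic version

Let $f$ be continuous on a compact set $X\subset\mathbb R^d$. A Multistart algorithm draws independent uniform points $x_1,x_2,\dots$ from $X$ and applies a local search procedure $LS$ to some of them. It should find every minimum while keeping the total number $\mathcal N$ of searches finite, even if sampling never stops.

Multilevel Single Linkage (MLSL), due to Rinnooy Kan and Timmer [10], achieves this for $C^2$ functions with finitely many stationary points, all interior. Later variants include [5, 6, 8]. Locatelli [7] treated Lipschitz functions whose minima may be whole sets, by allowing small ascents. He calls $y_1,\dots,y_t$ an *$(r,s)$-sequence* if, for all $i<t$,
$$|y_{i+1}-y_i|\le r,\qquad f(y_{i+1})<\min_{j\le i}f(y_j)+s .$$
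His algorithm, NM MLSL, uses a *radius* $\alpha_k$ and a *tolerance* $\beta_k$. Write $C_k=\{x_1,\dots,x_k\}$, and let $S^*$ be initially empty. Iteration $k$ is as follows.

**Sampling.** Draw $x_k$. Let $Y_k$ be the set of points lying on some $(\alpha_k,\beta_k)$-sequence of distinct points of $C_k$ that begins at $x_k$.

**Selection.** Start no search if some point of $Y_k$

- (a) has already been a starting point, or
- (b) is at distance at most $\alpha_k$ from $S^*$, or
- (c) is at distance less than $d_1$ from $\partial X$.

Otherwise apply $LS$ to a lowest point of $Y_k$, and add the result to $S^*$ if it lies in a minimum set.

Condition (c) is the boundary rule of MLSL. Locatelli takes $d_1=0$ and notes that the parameter can be restored. We treat both cases.

The tolerance has a cost: a sequence may climb out of a minimum that is shallower than $\beta_k$, and so postpone its detection. One would therefore like $\beta_k$ to be as small as possible. Theorem 3 of [7] gives $E[\mathcal N]<\infty$ for
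$$\alpha_k=\Big(\sigma\frac{\log k}{k}\Big)^{1/d},\qquad \beta_k=\tau\alpha_k, \tag{1}$$
with $\sigma$ sufficiently large. The underlying estimate depends on $\min\{\alpha_k,\beta_k\}^d$, and it is useless unless $k\beta_k^d\to\infty$. It is not shown there that any tolerance is needed.

The same scale appears in persistence-based clustering [3, 4], which also discards shallow extrema of a neighbourhood graph. The error bounds there have the order of $L$ times the radius, and so exceed $L$ times the spacing $k^{-1/d}$ of the sample.

In this paper we ask for the least tolerance that suffices with a given radius. For small tolerances the relevant quantity turns out to be $\alpha_k\beta_k^{d-1}$, not $\beta_k^d$. Thus the tolerance cannot be dropped, but with a larger radius it can lie below the spacing of the sample by a power of $k$.

We borrow from the theory of random geometric graphs the approximation of empty regions by unions of cubes and the use of the Brunn–Minkowski inequality [9]. Disconnection across a fixed thin strip is studied in [1], and functionals similar to ours appear in [2]. In our problem the strips are neighbourhoods of arbitrary continua, they depend on the level of $f$, and a single disconnection might cause many searches.

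Section 2 gives the assumptions and the geometric problem. Section 3 establishes the threshold for Lipschitz functions, and Section 4 treats functions with Lipschitz gradient.

## 2. The assumptions and an isoperimetric problem

We use the following notation:

- $m$ is Lebesgue measure, and $\omega_d$ is the volume of the unit ball of $\mathbb R^d$;
- $B(x,r)$ is the open ball with centre $x$ and radius $r$;
- $N_r(K)=\{x\in\mathbb R^d:\operatorname{dist}(x,K)<r\}$.

**DEFINITION 1.** *A minimum set is a connected component of a sublevel set $\{x\in X:f(x)\le c\}$ on which $f\equiv c$. The class $\mathcal F_L$ consists of the $L$-Lipschitz functions on $X$ with finitely many minimum sets.*

Every component $K$ of a sublevel set contains a minimum set, namely any component of the set of minimizers of $f$ on $K$. For $f\in\mathcal F_L$, sublevel sets therefore have finitely many components, so $f$ is strictly larger near a minimum set than on it, as in [7]. Unlike [7], we place no restriction on maxima or saddles.

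The following is assumed throughout.

**ASSUMPTION 1.**

*a. We have $d\ge2$, the set $X$ is compact and convex with $m(X)=1$, and $d_1\ge0$ is less than the inradius of $X$.*

*b. For large $k$, the sequences $\alpha_k>0$ and $\beta_k\ge0$ are nonincreasing, and $\alpha_k=O(k^{-\theta})$ for some $\theta>0$.*

*c. $LS$ is measurable, and every minimum set $A$ has a neighbourhood $U_A$ in $X$ with $LS(U_A)\subseteq A$.*

Point c is Assumption 3 of [7]. A *ray* is a polygonal path followed by a half-line.

**DEFINITION 2.** *For $a>0$ and $\rho\ge0$, let*
$$V(a,\rho)=\inf\ m\big(\{x\in N_\rho(\Gamma):0<\operatorname{dist}(x,S)<a\}\big),$$
*where $\Gamma$ ranges over rays and $S$ over compact sets containing the initial point of $\Gamma$. Let also*
$$\bar V(a,\rho)=\min\{\omega_{d-1}a\rho^{d-1},\ \omega_da^d\}.$$

Think of $\Gamma$ as the floor of a valley and of $N_\rho(\Gamma)$ as the part made accessible by the tolerance $L\rho$. Then $V$ is the least volume that must be empty to prevent steps of length $a$ from following the valley.

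The function $V$ is nondecreasing in both variables and homogeneous of degree $d$. It is therefore continuous on $(0,\infty)^2$.

**LEMMA 1.** *We have*
$$\omega_{d-1}(a-2\rho)\rho^{d-1}\le V(a,\rho)\le\bar V(a,\rho).$$
*Moreover, $V(a,\rho)=\omega_da^d$ if $\rho\ge\Lambda a$, where $\Lambda=2^d+1$.*

*Proof.* See Appendix A. □

In particular, $V(a,\rho)>0$ for $\rho>0$, and $V/\bar V\to1$ as $\rho/a\to0$. The next lemma replaces rays by arbitrary continua and finds the volume within a bounded region.

**LEMMA 2.** *There are constants $\kappa=\kappa(X)\in(0,1]$ and, for $0<\varepsilon<1/20$, $R=R(\varepsilon,d)\ge1$ with the following properties. Let $a,\rho>0$, let $S$ be compact, and put $g=\operatorname{dist}(\cdot,S)$. Let $K$ be a compact connected set meeting both $S$ and $\{g\ge a\}$.*

*(i) If $K\subseteq X$, there is $p\in K$ with $g(p)=a/2$ and*
$$m\big(N_\rho(K)\cap X\cap B(p,a/4)\big)\ge\kappa V(a,\rho).$$

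*(ii) If $\operatorname{diam}K\ge2Ra$, there is $p$ with $g(p)\le a$ and*
$$m\big(N_\rho(K)\cap B(p,Ra)\cap\{\varepsilon a<g<(1-\varepsilon)a\}\big)\ge(1-4\varepsilon)^dV(a,\rho).$$

*Proof.* See Appendix B. □

## 3. The threshold for Lipschitz functions

Put
$$q=\liminf_{k\to\infty}\frac{k\,V(\alpha_k,\beta_k/L)}{\log\alpha_k^{-d}},$$
and define $\bar q\ge q$ in the same way with $\bar V$ in place of $V$. If $\beta_k=o(\alpha_k)$, Lemma 1 gives
$$q=\bar q=\liminf_{k\to\infty}\frac{\omega_{d-1}\,k\,\alpha_k(\beta_k/L)^{d-1}}{d\log(1/\alpha_k)} .$$

### 3.1. TOLERANCES ABOVE THE THRESHOLD

Suppose that iteration $k$ starts a search from $y$. We shall use the following observation.

**(∗)** *If $y=z_0,z_1,\dots,z_j$ lie in $C_k$, and $|z_i-z_{i-1}|\le\alpha_k$ and $f(z_i)<f(y)+\beta_k$ for $i\ge1$, then every $z_i$ lies in $Y_k$.*

Indeed, all values on a sequence from $x_k$ to $z_{i-1}$ are at least $f(y)$. Hence $z_i$ either lies on that sequence or can be appended to it.

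Fix $0<\varepsilon<1/20$ and the corresponding $R$. Divide the iterations into *blocks* $(n,n']$ whose endpoints are consecutive values of $\lceil(1+\varepsilon)^j\rceil$. We consider only large $n$, so that $n'\le(1+2\varepsilon)n$. Put $a=\alpha_{n'}$ and $b=\beta_{n'}$, and suppose that $b>0$.

For a starting point $y$ of the block, let $S(y)$ consist of $y$ and all points that can be reached from $y$ by steps of length at most $a$ through
$$C_n\cap\{f<f(y)+(1-\varepsilon)b\}.$$
Put $g_y=\operatorname{dist}(\cdot,S(y))$. By (∗), the points of $S(y)$ have values at least $f(y)$, and none of them satisfies (a), (b) or (c) when $y$ is selected.

Given $v>0$ and a bounded set $Z$, call $y$ *$(v,Z)$-separated* if there is $p\in Z$ with $g_y(p)\le a$ such that the set
$$\{x\in X\cap B(p,Ra):\ f(x)<f(y)+(1-\varepsilon)b,\ \ \varepsilon a<g_y(x)<(1-\varepsilon)a\} \tag{2}$$
has volume at least $v$.

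**LEMMA 3.** *Let $v$ and $Z$ be nonrandom, and suppose that $Z$ is covered by $\nu$ balls of radius $a$. The expected number of $(v,Z)$-separated starting points in the block is*
$$O\big(\nu\, e^{-nv}\log^2n+n^{-1}\big),$$
*with a constant depending only on $\varepsilon$ and $d$.*

*Proof.* See Appendix C. □

**THEOREM 1.** *If $d_1>0$ and $q>1$, then $E[\mathcal N]<\infty$ for every $f\in\mathcal F_L$. If $d_1=0$, the same holds provided that $q>1/\kappa(X)$.*

*Proof.* Choose $q_0<q$, with $q_0>1$ in the first case and $q_0>1/\kappa$ in the second. Put
$$\rho=(1-\varepsilon)b/L,\qquad v=(1-4\varepsilon)^dV(a,\rho).$$
Since $V(a,\rho)\ge(1-\varepsilon)^dV(a,b/L)$, we can fix $\varepsilon$ so small that all late blocks satisfy
$$nv\ge q_0\log a^{-d}. \tag{3}$$

Let $y$ be a starting point in a late block. Let $K$ be the component of $\{f\le f(y)\}$ containing $y$, and let $A\subseteq K$ be a minimum set.

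Suppose first that $g_y\le a$ on $K$. Since (b) fails on $S(y)$, no point of $A$ is yet in $S^*$. Also, some point of $S(y)$ is within $a$ of $A$, so $f(y)\le f(A)+La$. As $t\downarrow0$, the components of $\{f\le f(A)+t\}$ containing $A$ are compact connected sets decreasing to $A$. Hence $K\subseteq U_A$ beyond a nonrandom block, and the search from $y$ adds a point of $A$ to $S^*$. This happens at most once for each minimum set.

For all other starting points, $K$ meets $\{g_y>a\}$, so Lemma 2 applies with $S=S(y)$. The Lipschitz condition gives
$$f<f(y)+(1-\varepsilon)b\quad\text{on }N_\rho(K)\cap X. \tag{4}$$

Let $d_1=0$. By Lemma 2(i) and (4), $y$ is $(\kappa v,X)$-separated. Since $X$ is covered by $O(a^{-d})$ balls of radius $a$, Lemma 3 and (3) bound the expected number of these points in the block by
$$O\big(a^{d(\kappa q_0-1)}\log^2n+n^{-1}\big).$$

Now let $d_1>0$. We distinguish two cases.

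- *$\operatorname{diam}K\ge2Ra$.* Take $p$ from Lemma 2(ii). Since (c) fails on $S(y)$, we have $B(p,Ra)\subset X$ in late blocks. Thus $y$ is $(v,X)$-separated. The expected number of such points is $O(a^{d(q_0-1)}\log^2n+n^{-1})$.
- *$\operatorname{diam}K<2Ra$.* In late blocks, $A$ must then be a single point. Let $Z$ be the $2Ra$-neighbourhood of the finitely many one-point minimum sets. By Lemma 2(i), $y$ is $(\kappa v,Z)$-separated. Here $\nu=O(1)$, so the expected number is $O(a^{d\kappa}\log^2n+n^{-1})$.

Since $a=O(n^{-\theta})$, each bound is $O(n^{-c})$ for some $c>0$. The blocks grow geometrically, so the bounds are summable. □

### 3.2. TOLERANCES BELOW THE THRESHOLD

**DEFINITION 3.** *An $n$-trap is a triple $(E,W,H)$ of Borel subsets of $X$, with $E\subseteq W$ and $\operatorname{dist}(H,\partial X)>d_1$, such that for every $k>n$,*
$$x_k\in E\ \text{ and }\ C_{k-1}\cap W=\emptyset\quad\Longrightarrow\quad Y_k\subseteq H .$$

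**LEMMA 4.** *Let $\delta,c>0$, let $n_1<n_2<\cdots$, and let $D_1,D_2,\dots$ be disjoint sets. Put $a_j=\alpha_{n_j}$. Suppose that for every $j$ there is a family of at least $a_j^{-d(1-\delta)}$ $n_j$-traps such that:*

1. *the sets $W$ are disjoint and have a common volume $v_j>0$, with $n_jv_j\le(1-2\delta)\log a_j^{-d}$;*
2. *each trap satisfies $m(E)\ge cv_j$ and $N_{2a_j}(H)\subseteq D_j$.*

*Then $\mathcal N=\infty$ almost surely, whatever $LS$ is.*

*Proof.* See Appendix D. □

**THEOREM 2.** *If $q<1$, there is $f\in\mathcal F_L$ with exactly one minimum set such that $\mathcal N=\infty$ almost surely, whatever $LS$ is. If $\bar q<1$, then $f$ can be chosen with only one other stationary set, a maximum set, so that Assumption 2 of [7] holds.*

*Proof.* Fix a ball $B(o,3r)\subset X$ at distance greater than $d_1$ from $\partial X$. We write $a=\alpha_n$.

In each case below we fix the sets $D_j$ first. For large $n$ in a suitable subsequence, we then fit at least $c_ja^{-d}$ traps in $D_j$, where $c_j>0$ does not depend on $n$. Choosing $n_j$ large enough gives the number required by Lemma 4. The constant $\varepsilon$ is taken small enough for condition 1 of that lemma.

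If $\bar q<1$, then for some $\delta>0$ and infinitely many $n$,
$$n\bar V(a,\beta_n/L)\le(1-4\delta)\log a^{-d}.$$
After passing to a subsequence, we are in Case 1 or Case 2.

*Case 1: $\bar V(a,\beta_n/L)=\omega_da^d$.* Let the $D_j$ be disjoint balls in $B(o,r)$. The sets
$$E=H=B(p,\varepsilon a),\qquad W=B(p,(1+2\varepsilon)a)$$
form a trap for every function, because $Y_k=\{x_k\}$. Let $p$ range over a lattice of mesh $3a$, and take $f(x)=L\min\{|x-o|,r\}$.

*Case 2: $\bar V(a,\beta_n/L)<\omega_da^d$.* Since $\omega_d\le2\omega_{d-1}$, we can choose $\rho>0$ with
$$\beta_n/L\le\rho\le2a,\qquad n\,\omega_{d-1}a\rho^{d-1}\le(1-3\delta)\log a^{-d}.$$
Put $\bar\rho=(1+2\varepsilon)\rho$. In coordinates $(t,z)\in\mathbb R\times\mathbb R^{d-1}$ along and across a given axis, define
$$\begin{aligned}W&=\{t_0<t<t_0+(1+2\varepsilon)a,\ |z|<\bar\rho\},\\ E&=W\cap\{t>t_0+(1+\varepsilon)a,\ |z|<\varepsilon\rho\}.\end{aligned} \tag{5}$$
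Then $m(W)=(1+2\varepsilon)^d\omega_{d-1}a\rho^{d-1}$ and $m(E)/m(W)=(\varepsilon/(1+2\varepsilon))^d$.

Let the $D_j$ be disjoint open circular cones with apex $o$. In $D_j$, draw segments of length $r$ from $o$. We require the part of each segment outside $B(o,r/4)$ to be at distance at least $10a$ from the other segments and from the complement of $D_j$. There is room for a number of segments of order $a^{1-d}$. Let $T$ be the closure of the union of all segments for all $j$, and put
$$f(x)=L\min\{\operatorname{dist}(x,T),\,r\}.$$

Use each segment as an axis in (5), with $t$ measured from $o$ and $t_0$ any multiple of $2a$ in $[r/2,3r/4]$. Let $H$ be the part of the $\bar\rho$-neighbourhood of the segment where $t>t_0+(1+\varepsilon)a$.

Suppose that $k>n$, $x_k\in E$ and $C_{k-1}\cap W=\emptyset$. All points of $Y_k$ have values below $L(1+\varepsilon)\rho$, so they lie in $N_{\bar\rho}(T)$. A step from $H$ therefore ends within $\bar\rho$ of the same segment, at a point with $t>t_0$. This point lies in $H$ or in $W$, and in the latter case it is $x_k\in H$. Thus $(E,W,H)$ is a trap.

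All sublevel sets of $f$ are connected, so $T$ is the only minimum set. Since $T$ is star-shaped about $o$,
$$\operatorname{dist}(o+s(x-o),T)\ge s\operatorname{dist}(x,T)\qquad(s\ge1).$$
Hence, on $\{0<f<Lr\}$, the function increases radially at a locally uniform positive rate and has no stationary point. The set $\{f=Lr\}$ is connected and is a maximum set.

*Case 3: $q<1\le\bar q$.* Take a subsequence on which $nV(a,\beta_n/L)\le(1-4\delta)\log a^{-d}$. Along it, $V/\bar V$ is eventually bounded away from $1$. By Lemma 1 we may therefore assume that $\beta_n/(La)\to\lambda\in(0,\infty)$.

Choose a ray $\Gamma$ from $0$ and a compact set $S\ni0$ whose volume in Definition 2, for the parameters $(1,\lambda)$, is at most $(1+\varepsilon)V(1,\lambda)$. Put $\bar a=(1+2\varepsilon)a$.

Let the $D_j$ be disjoint open cubes in $B(o,r)$ that shrink to $o$, each touching the next. Divide $D_j$ into equal cubic cells with side between $C\bar a$ and $2C\bar a$. For a cell with centre $p$, put
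$$\Gamma'=p+\bar a\Gamma,\qquad S'=p+\bar aS.$$
We fix $C$ so large that $N_{(\lambda+3)\bar a}(S')$ and the polygonal part of $\Gamma'$ lie inside the cell.

Let $T$ consist of $o$, the boundaries of all cells, and the part of each $\Gamma'$ in its own cell. This set is compact and connected, so it is the only minimum set of $f=L\operatorname{dist}(\cdot,T)$. Define
$$E=B(p,\varepsilon a\min\{1,\lambda\}),\qquad H=S'\cup E,$$
$$W=E\cup\{x\in N_{\lambda\bar a}(\Gamma'):0<\operatorname{dist}(x,S')<\bar a\}.$$

For large $n$ we have $\beta_n\le(1+\varepsilon)L\lambda a$, so $x_k\in E$ and $k>n$ imply $Y_k\subseteq N_{\lambda\bar a}(T)$. A step from $H$ ends at distance less than $\bar a$ from $S'$. Its endpoint is thus farther than $\lambda\bar a$ from the boundary of the cell, and must lie in $N_{\lambda\bar a}(\Gamma')$. It therefore belongs to $S'$ or to $W$, and as before we have a trap. Finally,
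$$m(W)\le(1+\varepsilon)\bar a^dV(1,\lambda)+\omega_d(\varepsilon a)^d,$$
while $V(a,\beta_n/L)\sim a^dV(1,\lambda)$. So Lemma 4 applies when $\varepsilon$ is small. □

### 3.3. TWO CHOICES OF THE RADIUS

Evaluating $q$ and $\bar q$ in Theorems 1 and 2 gives the following.

**COROLLARY 1.** *Let $d_1>0$, and consider the property that $E[\mathcal N]<\infty$ for all $f\in\mathcal F_L$.*

*(i) For the parameters (1), it holds if $\sigma>\sigma^*$ and fails if $\sigma<\sigma^*$, where*
$$\sigma^*=\frac1{V(1,\tau/L)}.$$
*As $\tau/L\to0$, we have $\sigma^*\sim(L/\tau)^{d-1}/\omega_{d-1}$.*

*(ii) Let $0<\theta<1/d$ and*
$$\alpha_k=k^{-\theta},\qquad \beta_k=\tau\Big(\frac{\log k}{k^{1-\theta}}\Big)^{1/(d-1)}.$$
*It holds if $\tau>\tau^*$ and fails if $\tau<\tau^*$, where $\tau^*=L(d\theta/\omega_{d-1})^{1/(d-1)}$.*

*For $d_1=0$, the negative statements are unchanged, and the positive ones hold for $\sigma>\sigma^*/\kappa$ and $\tau>\tau^*\kappa^{-1/(d-1)}$.*

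In (ii) the tolerance is smaller than $k^{-1/d}$ by a power of $k$.

The second part of Theorem 2 also has three consequences under the hypotheses of [7]:

- No pair $(\sigma,\tau)$ in (1) works for all Lipschitz constants.
- With the radius in (1), every tolerance $\beta_k=o(\alpha_k)$ fails for some $f$.
- The monotonic choice $\beta_k=0$ fails for some $f$ with every radius allowed by Assumption 1.

## 4. The threshold for smooth functions

Let $\mathcal G_M$ be the class of functions on $X$ with $M$-Lipschitz gradient and finitely many minimum sets. Put
$$q_M=\liminf_{k\to\infty}\frac{k\,\bar V\big(\alpha_k,\sqrt{2\beta_k/M}\big)}{\log\alpha_k^{-d}} .$$

**THEOREM 3.** *(i) Let $d_1>0$. If $\beta_k=o(\alpha_k^2)$ and $q_M>1$, then $E[\mathcal N]<\infty$ for every $f\in\mathcal G_M$. Without the condition $\beta_k=o(\alpha_k^2)$, this holds once $q_M$ exceeds a constant depending only on $d$.*

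*(ii) If $q_M<1$, there is $f\in\mathcal G_M$ with exactly one minimum set such that $\mathcal N=\infty$ almost surely.*

*Proof.* (i) We use the notation of Section 3.1. Since $f$ is Lipschitz, the starting points with $g_y\le a$ on $K$ are handled as in Theorem 1. Let $y$ be any other starting point, and put
$$\rho=\min\big\{\varepsilon a,\ \sqrt{2(1-2\varepsilon)b/M}\big\}.$$

The component of $\{x\in X:f(x)<f(y)+\varepsilon b\}$ containing $K$ is polygonally connected. It therefore contains a path that crosses $\{3\varepsilon a\le g_y\le(1-3\varepsilon)a\}$ from one bounding level to the other. Let $p$ be its initial point, and let $\gamma$ be its part up to the first point at distance $(1-6\varepsilon)a$ from $p$. Since (c) fails on $S(y)$, we have $B(p,a)\subset X$ in late blocks.

Let $\pi$ be the projection onto the closed ball of radius $\rho$ about $0$. For $x\in\gamma$, put $u=\nabla f(x)/M$ and $\varphi(x)=x-\pi(u)$. If $|h|<\rho$, then $|h+u-\pi(u)|<\max\{\rho,|u|\}$, and so
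$$f(\varphi(x)+h)\le f(x)+\frac M2\big(|h+u-\pi(u)|^2-|u|^2\big)<f(x)+\frac{M\rho^2}2 .$$
The right side is less than $f(y)+(1-\varepsilon)b$. Since $N_\rho(\varphi(\gamma))\subseteq N_{2\varepsilon a}(\gamma)$, the set (2) contains $N_\rho(\varphi(\gamma))$.

The map $\varphi$ is continuous, and the ends of $\varphi(\gamma)$ are at least $(1-8\varepsilon)a$ apart. By (6) in Appendix A, $y$ is $(v,X)$-separated with
$$v=(1-8\varepsilon)\,\omega_{d-1}a\rho^{d-1}.$$
If $\beta_k=o(\alpha_k^2)$, then $v\ge(1-8\varepsilon)^d\bar V(a,\sqrt{2b/M})$ in late blocks, and we take $\varepsilon$ small. In general, $\varepsilon=1/30$ gives $v\ge c_d\bar V(a,\sqrt{2b/M})$ with $c_d>0$. In both cases the hypothesis yields (3) for some $q_0>1$, and Lemma 3 gives a summable bound.

(ii) We follow Cases 1 and 2 of Theorem 2, with $\sqrt{2\beta_n/M}$ in place of $\beta_n/L$. In Case 1, take $f=M|x-o|^2/2$.

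In Case 2, use coordinates $(t,z)$ centred at $o$. Decrease $r$ so that $[-4r,4r]^d$ lies in $X$ at distance greater than $d_1$ from $\partial X$. Define $\phi$ by $\phi(0)=\phi'(0)=0$ and
$$\phi''=1,\,-1,\,1,\,0\quad\text{on}\quad(0,6),\ (6,18),\ (18,24),\ (24,\infty),$$
respectively. Then $\Phi(z)=\phi(|z|)$ is nonnegative and has 1-Lipschitz gradient. It equals $|z|^2/2$ for $|z|\le6$ and vanishes for $|z|\ge24$.

Take disjoint balls $B_j\subset B(0,r)\subset\mathbb R^{d-1}$, and put $D_j=\mathbb R\times B_j$. Pack $B_j$ with disjoint balls $B(z_{ji},25a_j)$, whose number has order $a_j^{1-d}$. Put
$$G(z)=\sum_{j,i}a_j^2\,\Phi\big((z-z_{ji})/a_j\big).$$
The supports are disjoint, so $\nabla G$ is 1-Lipschitz, $G=O(a_1^2)$ and $\nabla G=O(a_1)$. Choose smooth nonnegative functions as follows:

- $\chi(t)$ equals $1$ on $[-2r,2r]$, is monotone on either side, and vanishes outside $[-3r,3r]$;
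- $h(t)$ is positive exactly on $(0,2r)$, increases up to $t=r$, and then decreases;
- $\psi(z)$ equals $1$ on $B(0,r)$ and vanishes outside $B(0,2r)$.

Let
$$f(t,z)=M(1-\varepsilon)\big(\chi(t)G(z)+\eta\,h(t)\psi(z)\big).$$
If $\eta>0$ and $a_1$ are small, $\nabla f$ is $M$-Lipschitz. The function is nondecreasing in $t$ for $t\le r$ and nonincreasing for $t\ge r$. It vanishes on the connected set $X\setminus[-3r,3r]^d$. Hence all its sublevel sets are connected, and it has one minimum set.

Use (5) around each axis $z=z_{ji}$, with $t_0$ a multiple of $2a$ in $[-2r,-r]$, and put
$$H=\{t_0+(1+\varepsilon)a<t<r/2,\ |z-z_{ji}|<\bar\rho\}.$$
If $k>n$ and $x_k\in E$, then on $Y_k$ we have
$$f<M(1+\varepsilon^2)\rho^2/2\le M(1-\varepsilon)\bar\rho^2/2 .$$
A step from $H$ ends at a point with $t_0<t<r$ and $|z-z_{ji}|<4a$. There $f=M(1-\varepsilon)(|z-z_{ji}|^2/2+\eta h(t))$. Hence $|z-z_{ji}|<\bar\rho$ and, if $a$ is small, $t<r/2$. The point thus lies in $H\cup W$. So $(E,W,H)$ is a trap, and Lemma 4 applies. □

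With the radius in (1) and $d_1>0$, the right order of the tolerance on $\mathcal G_M$ is therefore $\alpha_k^2$. The choice $\beta_k=\tau\alpha_k^2$ works for large $\sigma$, while $\beta_k=o(\alpha_k^2)$ works for no $\sigma$.

## 5. Conclusion

Under Assumption 1, the tolerance that NM MLSL needs in the worst case is set by a balance between two quantities. There are about $\alpha_k^{-d}$ places where a valley can be interrupted, and the least empty volume that interrupts it is $V(\alpha_k,\beta_k/L)$. With the boundary rule, this gives a sharp threshold on $\mathcal F_L$ for every ratio of tolerance to radius. For small ratios the threshold is explicit, and it has an explicit counterpart for smooth functions.

We have not settled the critical case $q=1$ or the exact constant when $d_1=0$. We also have no closed formula for $V$ at intermediate values of $\rho/a$.

## Appendix A. Proof of Lemma 1

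Taking $S$ to be a point gives $V\le\omega_da^d$. Taking $\Gamma$ to be the positive first axis and $S=\{|x|\le\rho,\ x_1\le0\}$ gives $V\le\omega_{d-1}a\rho^{d-1}$.

If the ends of a path $\gamma$ are at distance $\ell$, then $\gamma$ meets every hyperplane that crosses its chord orthogonally. By Fubini's theorem,
$$m(N_\rho(\gamma))\ge\omega_{d-1}\ell\rho^{d-1}. \tag{6}$$
Let $(\Gamma,S)$ be admissible, put $g=\operatorname{dist}(\cdot,S)$, and let $0<\rho<a/2$. The ray contains a path from $\{g=\rho\}$ to $\{g=a-\rho\}$ that stays between these levels. Its $\rho$-neighbourhood lies in $\{0<g<a\}$, so (6) gives the lower bound. For other values of $\rho$ that bound is trivial.

Now let $a=1$ and $\rho\ge\Lambda$. Keep only those points of $S$ that can be reached from the initial point of $\Gamma$ by steps shorter than $1$ within $S$. They form a compact set at distance at least $1$ from the rest of $S$, so this can only shrink $\{0<g<1\}$. We may thus assume that $N_{1/2}(S)$ is connected. Let $w$ be the last point of $\Gamma$ with $g(w)=1$.

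If $S$ lies in the closed ball of radius $2^d$ about $w$, then $N_1(S)\subseteq N_\rho(\Gamma)$. The Brunn–Minkowski inequality gives $m(N_1(S))\ge m(S)+\omega_d$, as required.

Otherwise, each sphere $\partial B(w,i)$, $i=1,\dots,2^d$, meets both $N_{1/2}(S)$ and the part of $\Gamma$ after $w$, where $g>1$. Being connected, it contains a point with $g=1/2$. The balls of radius $1/2$ about these points are disjoint, lie in $N_\rho(\Gamma)\cap\{0<g<1\}$, and have total volume $\omega_d$.

## Appendix B. Proof of Lemma 2

(i) Choose $p\in K$ with $g(p)=a/2$, and put $r=\min\{\rho,a/16\}$. Since $K$ is connected and meets $S$, it has a point at each distance $0,2r,4r,\ldots\le a/8$ from $p$. The balls of radius $r$ about these points are disjoint and lie in $N_\rho(K)\cap B(p,a/4)$. There are at least $a/(16r)$ of them.

Let $D=\operatorname{diam}X$. Contracting $X$ towards the centre of such a ball shows that the ball meets $X$ in volume at least $(r/D)^d$. The total is at least $ar^{d-1}/(16D^d)$. Since $V(a,\rho)\le\max\{\omega_d,\omega_{d-1}\}\,a\min\{a,\rho\}^{d-1}$, the claim follows.

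(ii) By scaling, let $a=1$. By Lemma 1 we may assume that $\rho\le\Lambda$. Put
$$r=(1-\varepsilon)\rho,\quad h=3\Lambda+1,\quad I=\lceil(2/\varepsilon)^d\rceil,\quad R=(I+1)(2h+1).$$
Call $x$ a *middle point* if $x\in N_\rho(K)$ and $2\varepsilon\le g(x)\le1-2\varepsilon$.

The open connected set $N_{\varepsilon\rho}(K)$ contains a polygonal path $\gamma$ of middle points, from a point $p$ with $g=2\varepsilon$ to a point with $g=1-2\varepsilon$. We must bound the volume of
$$\Omega=N_\rho(K)\cap B(p,R)\cap\{\varepsilon<g<1-\varepsilon\}.$$

If $\rho\le\varepsilon$, stop $\gamma$ when it first reaches distance $1-4\varepsilon$ from $p$. The $r$-neighbourhood of this part lies in $\Omega$. By (6) and Lemma 1,
$$m(\Omega)\ge(1-4\varepsilon)\omega_{d-1}r^{d-1}\ge(1-4\varepsilon)^dV(1,\rho).$$

Let $\rho>\varepsilon$. For every middle point $x$, the set $B(x,\varepsilon)\cap N_\rho(K)$ contains a ball of radius $\varepsilon/2$. Consider the shells
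$$\{x:\ s-h\le|x-p|\le s+h\},\qquad s=i(2h+1),\quad i=1,\dots,I.$$
If each contains a middle point, then $\Omega$ contains $I$ disjoint balls of radius $\varepsilon/2$, and $m(\Omega)\ge\omega_d\ge V(1,\rho)$.

We may therefore fix a shell, with central radius $s$, that contains no middle point. Then $\gamma\subset B(p,s)$. Since $\operatorname{diam}K\ge2R$, there is a polygonal path $\gamma'$ in $N_{\varepsilon\rho}(K)$ from $p$ to the sphere $\partial B(p,s)$. We stop it at its first point $z$ on that sphere. Put $\Gamma_0=\gamma\cup\gamma'$, and let $\ell$ be the half-line from $z$ pointing away from $p$. Note that $N_r(\Gamma_0)\subseteq N_\rho(K)$.

The ball $B(z,r)$ is connected and contains no middle point. It therefore lies in one of the sets $\{g\le2\varepsilon\}$ and $\{g\ge1-2\varepsilon\}$. Call that set $F$ and the other one $F'$, so that $\operatorname{dist}(F,F')\ge1-4\varepsilon$.

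Let $S'$ be the closure of $F'\cap N_r(\Gamma_0)$. It is compact and contains one end of $\gamma$, and $\Gamma_0\cup\ell$ contains a ray $\Gamma$ starting at that end. We claim that
$$\{x\in N_r(\Gamma):0<\operatorname{dist}(x,S')<1-4\varepsilon\}\subseteq\Omega. \tag{7}$$

A point of the left side that lies in $N_r(\Gamma_0)$ belongs to neither $F$ nor $F'$. It is thus a middle point in $B(p,R)$, and so lies in $\Omega$. It remains to show that $\operatorname{dist}(N_r(\ell),S')\ge1-4\varepsilon$.

Let $z'\in\Gamma_0$ be such that $B(z',r)$ meets $F'$. Suppose that $|z'-z|<2r+1-4\varepsilon$. Then $B(z',r)$ lies in the shell, so it contains no middle point and lies entirely in $F'$. Since $B(z,r)\subseteq F$, this contradicts $\operatorname{dist}(F,F')\ge1-4\varepsilon$. As $|z'-p|\le s$, we conclude that
$$\operatorname{dist}(z',\ell)=|z'-z|\ge2r+1-4\varepsilon .$$
This proves (7). Hence
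$$m(\Omega)\ge V(1-4\varepsilon,r)\ge(1-4\varepsilon)^dV(1,\rho).$$

## Appendix C. Proof of Lemma 3

Cover $\mathbb R^d$ by a grid of closed cubes of diameter $\varepsilon a$. A *patch* is a nonempty union of cubes contained in $B(p,(R+1)a)$ for some $p\in Z$. There are $O(\nu)$ patches.

Call a patch $P$ *void* if, for some $t$, the set $P_t=\{x\in P\cap X:f(x)<t\}$ has volume at least $v$ and contains no point of $C_n$. For the values of $t$ with $m(P_t)\ge v$, the events $P_t\cap C_n=\emptyset$ are nested, and each has probability at most $e^{-nv}$. Hence $P$ is void with probability at most $e^{-nv}$.

Let $y$ be $(v,Z)$-separated. The cubes meeting the set (2) form a patch $P$ on which $0<g_y<a$. By the definition of $S(y)$, no point of $C_n\cap P$ has value below $f(y)+(1-\varepsilon)b$. Thus $P$ is void. Moreover, $S(y)$ meets one of the $O(1)$ cubes within distance $(R+2)a$ of $P$.

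It remains to bound, for a fixed cube $Q$, the number of starting points $y$ of the block for which $S(y)$ meets $Q$. Let $\mu_k$ be the least value of $f$ on $C_k\cap Q$. If such a point $y$ is selected at iteration $k$, then
$$\mu_k-b<f(y)\le\mu_k .$$
The first inequality holds because $S(y)$ meets $Q$. The second follows from (∗), since the lowest point of $C_k\cap Q$ is within one step of $S(y)$.

If $y'$ is a later starting point of the same kind, then $f(y')<f(y)-\varepsilon b$. Otherwise all values on $S(y)$ would be below $f(y')+b$. We could then pass from $y'$ through $S(y')$ to $Q$, and from there through $S(y)$ to $y$. By (∗), condition (a) would have prevented the search from $y'$.

So each value taken by $\mu_k$ accounts for at most $1+1/\varepsilon$ of these starting points. Let $r_Q$ be the number of values taken for $k\le n'$, and let $n_Q=|C_{n'}\cap Q|$. Thus $r_Q$ counts the strict lower records among $n_Q$ independent, identically distributed values.

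Breaking ties at random can only add records. The record indicators are then independent, with means $1,1/2,\dots,1/n_Q$ (Rényi's record theorem). Hence
$$E[2^{r_Q}\mid n_Q]\le\prod_{i\le n_Q}(1+1/i)=n_Q+1 .$$
By Markov's inequality, applied to $2^{r_Q}-1$,
$$P\big[\max_Q r_Q>\log^2n\big]\le\frac{\sum_QE[n_Q]}{2^{\log^2n}-1}=\frac{n'}{2^{\log^2n}-1}.$$
The block has at most $n'$ starting points, so this event contributes $O(n^{-1})$ to the expectation. Outside it, each void patch accounts for $O(\log^2n)$ separated starting points. The lemma follows.

## Appendix D. Proof of Lemma 4

Say that a trap of the $j$th family *fires* if the first sampled point in $W$ has index greater than $n_j$ and lies in $E$. This has probability $(1-v_j)^{n_j}m(E)/v_j$. Since the sets $W$ are disjoint, $v_j\to0$. The expected number of traps of the family that fire is therefore at least
$$c\,a_j^{-d(1-\delta)}\,a_j^{d(1-2\delta)(1+o(1))},$$
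which tends to infinity.

The positions of the first sampled points in two disjoint sets are independent of each other and of their indices. Also $(1-2v_j)^{n_j}\le(1-v_j)^{2n_j}$. The firing events are thus pairwise nonpositively correlated, and the variance of their number is at most its mean. By Chebyshev's inequality, some trap of the $j$th family fires with probability tending to $1$. Almost surely, then, this happens for infinitely many $j$.

On the event $\mathcal N<\infty$, the starting points and the points of $S^*$ form a finite set, which misses $D_j$ for all large $j$. If a trap of such a family fires at iteration $k>n_j$, then $Y_k\subseteq H$. None of (a), (b) and (c) can hold, so a search is started. Searches would thus be started at arbitrarily late iterations. Hence $P[\mathcal N<\infty]=0$.
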